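# STRONGLY CONVERGENT EXTRAGRADIENT ALGORITHMS FOR VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS WITH A MINTY MODULUS AND LIPSCHITZ RESOLVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two explicit inertial algorithms that converge strongly to the minimum-norm common solution of a variational inequality and a fixed point problem in a real Hilbert space. The cost operator is $L$-Lipschitz but need not be monotone. We assume demiclosedness, a Minty inequality at the common solutions up to a defect with concave modulus $\omega$, and uniformly Lipschitz resolvents for parameters up to the slope $\sigma\in[0,\infty]$ of $\omega$. No resolvent is evaluated and $\sigma L$ is unrestricted. The fixed point mapping is either demicontractive with constant less than one, or its displacement satisfies the same hypotheses as the cost operator. The first algorithm needs finite known slopes (or the demicontractive constant) and has bounded work per iteration. The second has slowly growing work and needs no constants when the moduli are of Hölder type. For linear-span methods, we show that neither the Minty inequality nor the resolvent condition can be omitted, and that exponential dependence on the resolvent constant is unavoidable.

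*2020 Mathematics Subject Classification:* 47J25, 47J20, 47H09, 65K15.

*Keywords:* Variational inequality, fixed point problem, weak Minty condition, demicontractive mapping, strong convergence.

## 1. Introduction

Models in signal recovery, resource allocation and game theory often ask for an equilibrium subject to a constraint that is accessible only through a mapping fixing the admissible points. This leads to a pair of problems that must be solved together.

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal X$, and let $\mathcal N,\mathcal Q:\mathcal X\to\mathcal X$. The variational inequality problem is to

$$\text{find } u\in\mathcal K \text{ with } \langle \mathcal Nu,y-u\rangle\ge0\quad\text{for all } y\in\mathcal K, \tag{VIP}$$

and the fixed point problem is to

$$\text{find } u\in\mathcal X\text{ with }\mathcal Qu=u. \tag{FP}$$

Their solution sets are $VI(\mathcal K,\mathcal N)$ and $Fix(\mathcal Q)$, and $\Omega$ is the intersection of the two. Let $A$ be the sum of $\mathcal N$ and the normal cone operator of $\mathcal K$, so that (VIP) reads $0\in Au$.

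The classical explicit methods for (VIP) are those of Korpelevich [10] and Tseng [19]. Norm convergence is usually obtained by anchoring, as in Halpern's iteration [8]. Tan, Zhou and Li [18] combined these tools with inertia for the common solution problem. Wairojjana, Pholasa, Khunpanuk and Pakkaranang [21, Theorem 3.4] then obtained strong convergence of a self-adaptive inertial Tseng method to $P_\Omega(0)$. They assume that $\mathcal N$ is monotone, Lipschitz and sequentially weakly continuous, that $\mathcal Q$ is $\rho$-demicontractive with $\rho<1$, and that $I-\mathcal Q$ is demiclosed at zero.

A widely studied relaxation of monotonicity is the weak Minty condition at a solution $u$:

$$\langle v,y-u\rangle\ge-\sigma\|v\|^2\qquad\text{whenever } v\in Ay. \tag{1.1}$$

For $L$-Lipschitz operators in finite dimensions, explicit methods were obtained for $\sigma L<1/8$ in [4], for $\sigma L<1/2$ in [13], and for $\sigma L$ up to about $0.63$ in [6]. The range $\sigma L<1$ was reached by Alacaoglu, Kim and Wright [1]. Pethick, Mavrothalassitis and Cevher [14] removed a logarithmic factor from the complexity in that range. These two papers are the closest to ours.

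Larger $\sigma$ can be treated if resolvents are supplied by an oracle [5]; see also [2] on their existence. Variants of (1.1) with other exponents appear in [20]. On the fixed point side, iterations that reach the borderline $\rho=1$ for Lipschitz mappings go back to Ishikawa [9].

This suggests the following question.

> *Can an explicit method converge strongly to $P_\Omega(0)$ when $\sigma L$ and $\rho$ are large, or when (1.1) fails for every $\sigma$?*

We show that it can, provided the resolvents $(I+tA)^{-1}$ are $1/c$-Lipschitz on their domains for $0\le t\le\sigma$. This condition is void for $\sigma=0$ and automatic for $\sigma L<1$, but it puts no bound on $\sigma L$. Assuming also Lipschitz continuity and demiclosedness, we obtain the following.

1. The right side of (1.1) may be replaced by $-\omega(\|v\|)\|v\|$ for any concave modulus $\omega$, with $\sigma=\omega'(0+)\le\infty$. The inequality is imposed at all points of $\Omega$. The same hypotheses on $I-\mathcal Q$ may replace the requirement $\rho<1$ (Theorem 3.6).
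2. For finite known slopes, Algorithm 1 uses no line search and neither $L$ nor $c$. Its work per iteration is bounded. For $\sigma=0$ its accepted steps are Tseng steps, as in [21].
3. For finite slopes or Hölder moduli, Algorithm 2 uses no constant of the problem. Its work per iteration may grow arbitrarily slowly. For other moduli, only its anchoring sequence has to be adapted.
4. For linear-span methods, the interval $[0,\sigma]$ cannot be shortened, the Minty inequality cannot be dropped, and the exponent $1/c$ in the cost of Algorithm 1 has the right order (Section 4).

When $\sigma L<1$, the methods of [1, 14] have better cost bounds. Our gain is the larger class of problems.

Several ideas are borrowed. The inertial anchoring step comes from [21]. Correcting an inexact proximal step under a relative error test is due to Solodov and Svaiter [17], and was used under (1.1) in [14]. Our inner procedure is a continuation in the resolvent parameter by nested iterations. Gaponenko [7] used that idea for monotone equations, and nested averaging also occurs in Lookahead methods [3]. The lower bounds use the polynomial method for linear equations [11, 12].

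Section 2 collects the tools. Section 3 states the algorithms and proves their convergence. Section 4 contains examples and lower bounds.

## 2. Preliminaries

For $x,y\in\mathcal X$ we have

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle. \tag{2.1}$$

The projection $P_{\mathcal K}$ is nonexpansive, and $y=P_{\mathcal K}x$ if and only if $y\in\mathcal K$ and $\langle x-y,z-y\rangle\le0$ for all $z\in\mathcal K$. The graph of $A$ is

$$\operatorname{gra}A=\{(y,v): y\in\mathcal K,\ \langle v-\mathcal Ny,z-y\rangle\le0\ \text{ for all } z\in\mathcal K\}.$$

It is norm closed when $\mathcal N$ is continuous, and

$$y=P_{\mathcal K}(y+hv-h\mathcal Ny)\qquad\text{for }(y,v)\in\operatorname{gra}A,\ h>0. \tag{2.2}$$

For two points of the graph, $\Delta y$ and $\Delta v$ denote the differences of their components. If $\mathcal N$ is $L$-Lipschitz, then $\langle\Delta v,\Delta y\rangle\ge-L\|\Delta y\|^2$. Hence

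$$\|\Delta y+t\Delta v\|\ge(1-tL)\|\Delta y\|\qquad(t\ge0). \tag{2.3}$$

**Definition 2.1.** The operator $A$ is *demiclosed at zero* if $v_k\in Ay_k$, $y_k\rightharpoonup y$ and $v_k\to0$ imply $0\in Ay$. It is *$\sigma$-cohypomonotone* if $\langle\Delta v,\Delta y\rangle\ge-\sigma\|\Delta v\|^2$ on its graph.

**Definition 2.2.** Let $\rho\ge0$ and $B=I-\mathcal Q$. The mapping $\mathcal Q$ is *$\rho$-demicontractive* if $\|\mathcal Qx-u\|^2\le\|x-u\|^2+\rho\|Bx\|^2$ for all $x\in\mathcal X$ and $u\in Fix(\mathcal Q)$. Equivalently,

$$\langle Bx,x-u\rangle\ge\tfrac{1-\rho}{2}\|Bx\|^2. \tag{2.4}$$

**Definition 2.3.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Its *slope* is $\sigma=\sup_{s>0}\omega(s)/s\in[0,\infty]$.

By concavity, $\omega(rs)\le(1+r)\omega(s)$ for $r,s\ge0$.

**Lemma 2.4** ([22, Lemma 2.5]). *Let $D_k\ge0$ and $\varsigma_k\in(0,1)$ satisfy $D_{k+1}\le(1-\varsigma_k)D_k+\varsigma_kE_k$. If $\sum\varsigma_k=\infty$ and $\limsup E_k\le0$, then $D_k\to0$.*

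**Lemma 2.5** (Bernstein's lemma; see [15, Section 5.5]). *If a complex polynomial $P$ of degree at most $d$ satisfies $|P|\le S$ on $[-1,1]$, then $|P(w)|\le S\big(|w|+\sqrt{|w|^2+1}\big)^d$ for all $w\in\mathbb C$.*

## 3. Main results

We work under the following conditions.

**(N1)** $\Omega\ne\emptyset$.

**(N2)** $\mathcal N$ is $L$-Lipschitz with $L>0$. There is a modulus $\omega$, of slope $\sigma$, such that every $u\in\Omega$ satisfies

$$\langle v,y-u\rangle\ge-\omega(\|v\|)\|v\|\qquad\text{for all }(y,v)\in\operatorname{gra}A. \tag{3.1}$$

**(N3)** There is $c\in(0,1]$ such that $\|\Delta y+t\Delta v\|\ge c\|\Delta y\|$ on $\operatorname{gra}A$ for all real $t$ with $0\le t\le\sigma$.

**(N4)** $A$ is demiclosed at zero.

**(N5)** $B=I-\mathcal Q$ is demiclosed at zero, and one of the following holds:

- **(a)** $\mathcal Q$ is $\rho$-demicontractive with $\rho<1$;
- **(b)** (N2) and (N3) hold with $(B,\mathcal X)$ in place of $(\mathcal N,\mathcal K)$, for the same set $\Omega$, with a modulus $\omega_{\mathcal Q}$ of slope $\sigma_{\mathcal Q}$ and with their own constants.

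No continuity of $\mathcal Q$ is required in case (a). Both algorithms are told which case holds, and both call the following procedure.

---

**Procedure $\mathcal E(q;h,\delta,m,n)$.** The inputs are $q\in\mathcal X$, $h>0$, $\delta\in(0,\frac12]$ and integers $m,n\ge0$. Put

$$t_j=h(1-\delta)^{-j},\qquad t=t_m,\qquad M=n2^m,\qquad [i]_j=2^j\lfloor i/2^j\rfloor .$$

Compute

$$y^0=P_{\mathcal K}(q-h\mathcal Nq),\qquad v^0=\frac{q-y^0}{h}+\mathcal Ny^0-\mathcal Nq.$$

For $i=0,\dots,M-1$, compute

$$z^i=(1-\delta)^mq+\delta\sum_{j=0}^{m-1}(1-\delta)^jy^{[i]_j},$$

$$y^{i+1}=P_{\mathcal K}(z^i-h\mathcal Ny^i),\qquad v^{i+1}=\frac{z^i-y^{i+1}}{h}+\mathcal Ny^{i+1}-\mathcal Ny^i .$$

Return $(y,v)=(y^M,v^M)$ and the error $\varepsilon=y+tv-q$.

---

Every $(y^i,v^i)$ lies in $\operatorname{gra}A$. A run costs $M+2$ evaluations of $\mathcal N$ and $M+1$ projections. We call it *tame* if $4h\|\mathcal Nx-\mathcal Nx'\|\le\|x-x'\|$ for the pairs $(x,x')=(q,y^0)$, $(q,y^M)$ and $(y^i,y^{i+1})$, $0\le i<M$. Tameness can be checked from the computed values, and it holds whenever $4hL\le1$.

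---

**Algorithm 1** (Self-adaptive rule with bounded work; the slopes are finite and known)

**STEP 0:** Choose $u_0,u_1\in\mathcal X$ and $h_1>0$, and set $\delta_1=\frac12$. Choose $\varsigma_k\in(0,1)$ and $\chi_k\ge0$ with

$$\varsigma_k\to0,\qquad\sum_k\varsigma_k=\infty,\qquad\chi_k/\varsigma_k\to0. \tag{3.2}$$

In case (a), choose $\alpha_k$ in a compact subinterval of $(0,1-\rho)$.

**STEP 1:** Take $\theta_k\ge0$ with $\theta_k\|u_k-u_{k-1}\|\le\chi_k$, and set
$$q_k=(1-\varsigma_k)\big[u_k+\theta_k(u_k-u_{k-1})\big].$$

**STEP 2:** Put $(h,\delta)=(h_k,\delta_k)$. Let $m\ge0$ be the least integer with $t_m\ge\sigma/(1-\delta)$, and set $t=t_m$ and $\gamma=t-\sigma$. If $\sigma=0$, let $n=0$. Otherwise let $n$ be the least integer with $4^n\ge18t^2/(h\gamma)$. Run $\mathcal E(q_k;h,\delta,m,n)$.

**STEP 3:** If $\|\varepsilon\|\le\gamma\|v\|/3$, *accept*: set $p_k=q_k-\gamma v$ and keep $h,\delta$. Otherwise *reject*: set $p_k=q_k$, and for the next iteration halve $\delta$ if the run was tame and halve $h$ if it was not.

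**STEP 4:** In case (a), set $u_{k+1}=(1-\alpha_k)p_k+\alpha_k\mathcal Qp_k$. In case (b), obtain $u_{k+1}$ from $p_k$ by STEPS 2 and 3 for $(B,\mathcal X,\sigma_{\mathcal Q})$, with a separate pair $(h,\delta)$. Return to STEP 1 with $k+1$.

---

**Algorithm 2** (Universal rule with slowly growing work)

**STEP 0:** Choose $u_0,u_1\in\mathcal X$, integers $\ell_k\ge2$ with $\ell_k\to\infty$, and sequences satisfying (3.2) and $\varsigma_k\ell_k\to0$. For each of $\omega,\omega_{\mathcal Q}$ that has infinite slope, require

$$\omega(1/\ell_k)^2=o(\varsigma_k\ell_k),\quad\text{respectively}\quad\omega_{\mathcal Q}(1/\ell_k)^2=o(\varsigma_k\ell_k). \tag{3.3}$$

**STEP 1:** Compute $q_k$ as in Algorithm 1.

**STEP 2:** Put $\ell=\ell_k$ and $h=\delta=1/\ell$. Run $\mathcal E(q_k;h,\delta,m,2\ell)$ for each $m$ with $t_m\le2\ell$.

**STEP 3:** Among the runs with $\|\varepsilon\|\le t\|v\|/\ell$, select the one with the largest $t$ and set $p_k=q_k-(t/\ell)v$. If there is none, set $p_k=q_k$.

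**STEP 4:** In case (a), set $u_{k+1}=(1-1/\ell)p_k+(1/\ell)\mathcal Qp_k$. In case (b), obtain $u_{k+1}$ from $p_k$ by STEPS 2 and 3 for $(B,\mathcal X)$. Return to STEP 1 with $k+1$.

---

The work in iteration $k$ of Algorithm 2 is bounded by a function of $\ell_k$ alone. If $\ell_k\le k+1$, the single choice $\varsigma_k=1/(\ell_k\ln\ell_k)$ is admissible whenever each modulus is $O(s^\nu)$ at zero for some $\nu>0$. This includes all finite slopes. For arbitrary moduli, one may take

$$\varsigma_k=\min\Big\{\frac12,\ \frac{\omega(1/\ell_k)+\omega_{\mathcal Q}(1/\ell_k)+1/\ln\ell_k}{\ell_k}\Big\},$$

with $\omega_{\mathcal Q}=0$ in case (a).

Let $W$ be the set of all $u\in\mathcal X$ that satisfy (3.1). The next five lemmas assume only that $\mathcal N$ is $L$-Lipschitz and that (N3) holds. They therefore also apply to $(B,\mathcal X)$ in case (b). We will use the identity

$$\langle v,q-u\rangle=t\|v\|^2-\langle v,\varepsilon\rangle+\langle v,y-u\rangle, \tag{3.4}$$

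which holds for every run and every $u$.

**Lemma 3.1.** *Put $\bar t=1/(2L)$ if $\sigma=0$, $\bar t=\sigma/(1-c/2)$ if $0<\sigma<\infty$, and $\bar t=\infty$ if $\sigma=\infty$. Then $\|\Delta y+t\Delta v\|\ge\frac c2\|\Delta y\|$ on $\operatorname{gra}A$ for all real $t$ with $0\le t\le\bar t$.*

*Proof.* For $\sigma=0$, use (2.3). For $t\le\sigma$, use (N3). For $0<\sigma<t\le\bar t$,

$$\|\Delta y+t\Delta v\|\ge\frac\sigma t\|\Delta y+t\Delta v\|\ge\|\Delta y+\sigma\Delta v\|-\Big(1-\frac\sigma t\Big)\|\Delta y\|\ge\frac c2\|\Delta y\|.\qquad\square$$

**Lemma 3.2.** *Suppose that a run is tame, that $\delta\le c/10$, and that $t_j\le\bar t$ for all $j<m$. Then*

$$\|\varepsilon\|\le4^{-n}\,\frac th\,\big(5t\|v\|+3\|\varepsilon\|\big). \tag{3.5}$$

*Proof.* Define $z^i_m=q$ and $z^i_j=(1-\delta)z^i_{j+1}+\delta y^{[i]_j}$ for $j<m$. Then $z^i_0=z^i$, and $z^i_j$ depends on $i$ only through $[i]_j$. We claim that for $0\le j\le m$ and every multiple $i$ of $2^j$ with $i+2^j\le M$,

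$$\|y^{i+2^j}+t_jv^{i+2^j}-z^i_j\|\le\tfrac14\|y^i+t_jv^i-z^i_j\|. \tag{3.6}$$

For $j=0$, the left side equals $h\|\mathcal Ny^{i+1}-\mathcal Ny^i\|$, which is at most $\frac14\|y^{i+1}-y^i\|$. By (2.2) and nonexpansiveness, $\|y^{i+1}-y^i\|\le\|z^i-y^i-hv^i\|$. This proves (3.6) for $j=0$.

Assume (3.6) for some $j<m$, and let $i$ be a multiple of $2^{j+1}$ with $i+2^{j+1}\le M$. Put
$$G^l=y^l+t_{j+1}v^l-z^i_{j+1}.$$
Let $s\in\{i,i+2^j\}$ and $s'=s+2^j$. Since $z^s_j=(1-\delta)z^i_{j+1}+\delta y^s$ and $t_j=(1-\delta)t_{j+1}$,

$$y^l+t_jv^l-z^s_j=(1-\delta)G^l+\delta(y^l-y^s). \tag{3.7}$$

For $l=s$ this vector is $(1-\delta)G^s$. Call it $F$ for $l=s'$. The induction hypothesis gives $\|F\|\le\frac14(1-\delta)\|G^s\|$. By Lemma 3.1 at $t_j$ and the inequality $c/2\ge5\delta$,

$$5\delta\|y^{s'}-y^s\|\le\|F-(1-\delta)G^s\|\le\tfrac54(1-\delta)\|G^s\|.$$

Inserting both bounds in (3.7) with $l=s'$ yields

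$$(1-\delta)\|G^{s'}\|\le\|F\|+\delta\|y^{s'}-y^s\|\le\tfrac12(1-\delta)\|G^s\|.$$

Applying this for the two values of $s$ proves (3.6) for $j+1$.

Now apply (3.6) $n$ times with $j=m$. This gives $\|\varepsilon\|\le4^{-n}\|y^0+tv^0-q\|$. By tameness,

$$\|y^0+tv^0-q\|=\Big\|\Big(\frac th-1\Big)(q-y^0)+t(\mathcal Ny^0-\mathcal Nq)\Big\|\le\frac{5t}{4h}\|q-y^0\|.$$

By (2.2) and tameness, $\|y^0-y\|\le\frac54\|q-y\|+h\|v\|$. Since $h\le t$ and $\|q-y\|\le t\|v\|+\|\varepsilon\|$,

$$\|q-y^0\|\le\tfrac{13}4t\|v\|+\tfrac94\|\varepsilon\|.$$

These three estimates imply (3.5). $\square$

**Lemma 3.3.** *Consider STEPS 2 and 3 of Algorithm 1. Put $h_*=\min\{h_1,1/(8L)\}$ and $\Lambda=\max\{2,\sigma/h_*\}$.*

(i) *We have $h_k\ge h_*$ and $\delta_k\ge c/20$. There are at most $\log_2(h_1/h_*)+\log_2(10/c)$ rejections.*

(ii) *Each run uses at most $\Lambda^{20/c}$ evaluations and at most that many projections.*

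(iii) *An accepted run satisfies $\|q_k-y\|\le2t\|v\|$ and*
$$\|p_k-u\|^2\le\|q_k-u\|^2-\tfrac13\gamma^2\|v\|^2\qquad(u\in W).$$

*Proof.* Note that $\delta t\le\gamma\le t$.

(i) We show that a tame run with $\delta\le c/10$ is accepted. If $\sigma=0$, then $M=0$ and $\gamma=t=h$. In this case $\|\varepsilon\|\le\frac14\|q_k-y\|$ and $h\|v\|\ge\frac34\|q_k-y\|$, so the test is passed. If $\sigma>0$, then $t_j<\sigma/(1-\delta)\le\bar t$ for $j<m$. Lemma 3.2 and the choice of $n$ give
$$\|\varepsilon\|\le\tfrac5{18}\gamma\|v\|+\tfrac16\|\varepsilon\|,$$
which is the test.

Thus $\delta$ is halved only when $\delta>c/10$, and $h$ is halved only when $h>1/(4L)$. This proves (i).

(ii) Put $Y=\Lambda^{1/c}$, so that $Y\ge\max\{2,\Lambda,1/c\}$. Minimality of $m$ gives $t/h\le4\Lambda$ and, if $m\ge2$, $(1-\delta)^{-(m-2)}\le\Lambda$. Hence $m\le2+(20/c)\ln\Lambda$ and $2^m\le4Y^{14}$. Also
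$$\frac{18t^2}{h\gamma}\le\frac{1440\Lambda}{c}\le1440Y^2,$$
so $n\le7+\log_2Y\le4Y$. Therefore $M+2\le16Y^{15}+2\le Y^{20}$.

(iii) The first bound follows from $q_k-y=tv-\varepsilon$. Since $\omega(s)\le\sigma s$, identity (3.4) gives $\langle v,q_k-u\rangle\ge\frac23\gamma\|v\|^2$. Expanding $\|q_k-\gamma v-u\|^2$ gives the second bound. $\square$

**Lemma 3.4.** *Put $\zeta_\ell=0$ if $\sigma<\infty$ and $\zeta_\ell=\omega(1/\ell)^2$ if $\sigma=\infty$. There are $a,\hat t>0$ and $\ell_0$ such that, for all $\ell\ge\ell_0$ and all $q\in\mathcal X$, STEPS 2 and 3 of Algorithm 2 applied to $q$ select a run with $t\ge\hat t$. If $p$ is the resulting point and $r=t\|v\|$, then $\|q-y\|\le2r$ and, for $u\in W$,*

$$\langle tv,q-u\rangle\ge ar^2-\zeta_\ell, \tag{3.8}$$

$$\|p-u\|^2\le\|q-u\|^2-\frac a\ell r^2+\frac{2\zeta_\ell}{\ell}. \tag{3.9}$$

*Proof.* Let $\ell\ge\max\{4L,10/c\}$, so that all runs are tame. We have
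$$4^{-2\ell}\,\frac th\le\frac{2\ell^2}{16^{\ell}}\le\frac1{8\ell}.$$
By Lemma 3.2, every run with $t\le\bar t$ passes the test. For the selected run, $\|q-y\|\le r+\|\varepsilon\|\le2r$, and (3.4) gives

$$\langle tv,q-u\rangle\ge(1-1/\ell)r^2-r\,\omega(r/t). \tag{3.10}$$

Suppose first that $\sigma<\infty$. Put $\hat t=(\sigma+\bar t)/2$ and $a=(1-\sigma/\hat t)/2>0$. For large $\ell$ we have $1/\ell\le\bar t\le2\ell$, so some $t_m$ lies in $[(1-1/\ell)\bar t,\bar t]$. For large $\ell$ this interval lies in $[\hat t,\bar t]$. The selected run therefore has $t\ge\hat t$, and $r\,\omega(r/t)\le(\sigma/\hat t)r^2$. Thus (3.8) holds once $1/\ell\le a$.

Suppose next that $\sigma=\infty$. All runs pass, so the selected one has $t\ge\ell$. Then

$$r\,\omega(r/t)\le r(1+r)\,\omega(1/\ell)\le\big(\omega(1/\ell)+\tfrac14\big)r^2+\omega(1/\ell)^2.$$

For large $\ell$, (3.10) gives (3.8) with $a=\frac12$ and $\hat t=1$.

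Finally, expand $\|q-(t/\ell)v-u\|^2$ and use (3.8) with $1/\ell\le a$. This gives (3.9). $\square$

**Lemma 3.5.** *The set $W$ is closed and convex, and $W\subset VI(\mathcal K,\mathcal N)$.*

*Proof.* The set $W$ is defined by a family of continuous affine inequalities in $u$. Let $u\in W$ and apply Lemma 3.4 with $q=u$. By (3.8), $ar^2\le\zeta_\ell$, which tends to $0$ as $\ell\to\infty$. Hence $y\to u$ and $v\to0$. Since $\operatorname{gra}A$ is closed, $0\in Au$. $\square$

**Theorem 3.6.** *Assume* (N1)–(N5). *Then $\Omega$ is closed and convex, and the sequence $\{u_k\}$ of Algorithm 2 converges strongly to $u^*=P_\Omega(0)$.*

*If the slopes are finite, the sequence of Algorithm 1 also converges strongly to $u^*$, with bounded work per iteration. If in addition $\varsigma_k=O(1/k)$, then Algorithm 1 computes pairs $(y_k,v_k)\in\operatorname{gra}A$ and points $x_k$ with*

$$\min_{k\le i<2k}\big(\|v_i\|+\|x_i-\mathcal Qx_i\|+\|y_i-q_i\|+\|x_i-q_i\|\big)=o(k^{-1/2}). \tag{3.11}$$

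*Proof.* In case (b), let $W_{\mathcal Q}$ be the analogue of $W$ for $(B,\mathcal X)$. In case (a), let it be the set of $u$ satisfying (2.4) for all $x$. In both cases $W_{\mathcal Q}$ is closed, convex and contained in $Fix(\mathcal Q)$. This follows from Lemma 3.5 in case (b), and from taking $x=u$ in case (a). Hence $\Omega\subset W\cap W_{\mathcal Q}\subset\Omega$, so $\Omega$ is closed and convex.

Put $D_k=\|u_k-u^*\|^2$. Let $\lambda_k=1$ for Algorithm 1 and $\lambda_k=1/\ell_k$ for Algorithm 2. In both cases $\varsigma_k/\lambda_k\to0$.

**Claim 1:** *There are $a,b>0$, numbers $R_k\ge0$ and $0\le\xi_k=o(\varsigma_k)$, pairs $(y_k,v_k)\in\operatorname{gra}A$ and points $x_k$ such that, for all large $k$,*

$$D_{k+1}\le\|q_k-u^*\|^2-a\lambda_kR_k^2+\xi_k, \tag{3.12}$$

$$\|v_k\|+\|Bx_k\|+\|y_k-q_k\|+\|x_k-q_k\|\le bR_k. \tag{3.13}$$

Let $(y_k,v_k)$ be the output of the run used in STEP 3. In Algorithm 1, Lemma 3.3 shows that eventually every run is accepted and $t,\gamma$ are constant. Put $r_k=\|v_k\|$ in Algorithm 1 and $r_k=t\|v_k\|$ in Algorithm 2. Lemmas 3.3 and 3.4, together with (3.3), give $a_1,b_1>0$ such that for large $k$

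$$\|p_k-u^*\|^2\le\|q_k-u^*\|^2-a_1\lambda_kr_k^2+o(\varsigma_k),$$
$$\|v_k\|+\|y_k-q_k\|+\|p_k-q_k\|\le b_1r_k.$$

In case (b), the same lemmas apply to STEP 4. They give a pair $(x_k,Bx_k)$ and a number $r_k'\ge0$ with

$$D_{k+1}\le\|p_k-u^*\|^2-a_2\lambda_kr_k'^2+o(\varsigma_k),\qquad\|Bx_k\|+\|x_k-p_k\|\le b_2r_k', \tag{3.14}$$

for some $a_2,b_2>0$.

In case (a), put $x_k=p_k$ and $r_k'=\|Bp_k\|$, and let $\alpha$ be the relaxation parameter of STEP 4. By (2.4),
$$D_{k+1}\le\|p_k-u^*\|^2-\alpha(1-\rho-\alpha)r_k'^2,$$
so (3.14) again holds for large $k$. The claim follows with $R_k^2=r_k^2+r_k'^2$. For Algorithm 1 we can take $\xi_k=0$.

**Claim 2:** *The sequences $\{u_k\}$ and $\{q_k\}$ are bounded.*

Write $q_k=(1-\varsigma_k)u_k+\varsigma_kg_k$, where
$$g_k=\frac{(1-\varsigma_k)\theta_k}{\varsigma_k}(u_k-u_{k-1}).$$
Then $\|g_k\|\le\chi_k/\varsigma_k\to0$. By (3.12) and convexity, there is a constant $C$ such that for large $k$

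$$D_{k+1}\le(1-\varsigma_k)D_k+\varsigma_k\big(\|g_k-u^*\|^2+\xi_k/\varsigma_k\big)\le\max\{D_k,C\}.$$

**Claim 3:** *For large $k$,*

$$D_{k+1}\le(1-\varsigma_k)D_k+\varsigma_ke_k-a\lambda_kR_k^2, \tag{3.15}$$

*where $e_k=2\langle g_k-u^*,q_k-u^*\rangle+\xi_k/\varsigma_k$ is a bounded sequence.*

Apply (2.1) to $q_k-u^*=(1-\varsigma_k)(u_k-u^*)+\varsigma_k(g_k-u^*)$, and then use (3.12). Boundedness follows from Claim 2.

**Claim 4:** *$D_k\to0$.*

Put $E_k=e_k-a\lambda_kR_k^2/\varsigma_k$. By Lemma 2.4, it suffices to show that $\limsup E_k\le0$. Suppose not. Then along a subsequence we have $E_k\ge\eta>0$ and $q_k\rightharpoonup\hat u$.

Along this subsequence, $aR_k^2\le e_k\varsigma_k/\lambda_k\to0$. By (3.13), $y_k\rightharpoonup\hat u$, $x_k\rightharpoonup\hat u$, $v_k\to0$ and $Bx_k\to0$. Demiclosedness gives $\hat u\in\Omega$. Since $u^*=P_\Omega(0)$,
$$e_k\to2\langle u^*,u^*-\hat u\rangle\le0.$$
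This contradicts $e_k\ge E_k\ge\eta$, and proves strong convergence.

The bound on the work of Algorithm 1 is Lemma 3.3(ii). To prove (3.11), note that now $q_k\to u^*$, so $e_k\to0$. If $\varsigma_k=O(1/k)$, summing (3.15) gives

$$a\sum_{i=k}^{2k-1}R_i^2\le D_k+\sum_{i=k}^{2k-1}\varsigma_i|e_i|\to0 .$$

Together with (3.13), this yields (3.11). $\square$

**Corollary 3.7.** *Let $\Omega\neq\emptyset$. Let $\mathcal N$ be Lipschitz, and let $A$ be $\sigma$-cohypomonotone, $0\le\sigma<\infty$, and satisfy* (N3). *Let $\mathcal Q$ be $\rho$-demicontractive, with $I-\mathcal Q$ demiclosed at zero. If $\rho\ge1$, assume also that $\mathcal Q$ is $L_{\mathcal Q}$-Lipschitz with*

$$L_{\mathcal Q}(\rho-1)<\rho+1. \tag{3.16}$$

*Then both algorithms converge strongly to $P_\Omega(0)$.*

*Proof.* Condition (N2) holds with $\omega(s)=\sigma s$. Let $v_k\in Ay_k$, $y_k\rightharpoonup\hat u$ and $v_k\to0$. Pass to the limit in
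$$\langle v-v_k,y-y_k\rangle\ge-\sigma\|v-v_k\|^2,\qquad (y,v)\in\operatorname{gra}A.$$
This gives $\hat u\in W$, so (N4) follows from Lemma 3.5.

If $\rho\ge1$, then (2.4) is (3.1) for $(B,\mathcal X)$ with $\omega_{\mathcal Q}(s)=(\rho-1)s/2$. Moreover,
$$\|\Delta x+t\Delta(Bx)\|\ge(1+t-tL_{\mathcal Q})\|\Delta x\|.$$
By (3.16), the factor is bounded away from zero on $[0,(\rho-1)/2]$. Thus (N5)(b) holds, and Theorem 3.6 applies. $\square$

**Remark 3.8.** The hypotheses of [21, Theorem 3.4] fall under the case $\sigma=0$, $\rho<1$ of Corollary 3.7, where (N3) is void. Weak continuity of $\mathcal N$ is not needed. In this case a run of Algorithm 1 costs two evaluations and one projection, and an accepted step is Tseng's step $p_k=y_k+h(\mathcal Nq_k-\mathcal Ny_k)$.

By (2.3), condition (N3) also holds throughout the range $\sigma L<1$ of [1, 14], with $c=1-\sigma L$. Condition (N4) is automatic in finite dimensions.

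## 4. Illustrations

The examples below are analytical; we report no numerical experiments. The first three describe the scope of Theorem 3.6. Each of them may be combined, as a direct product, with any solvable monotone Lipschitz variational inequality. This preserves (N2)–(N4) and allows infinite-dimensional solution sets. Let $J$ denote the rotation of $\mathbb R^2$ through the angle $2\pi/3$.

**Example 4.1** (Large $\sigma L$). Let $\mathcal K=\mathbb R^2\times\mathbb R^2$ and $\mathcal N(x_1,x_2)=(Jx_1,LJx_2)$, where $L\ge1$. This operator is $\frac12$-cohypomonotone, and (1.1) fails for every $\sigma<\frac12$. Since $\|x+tJx\|\ge\frac{\sqrt3}2\|x\|$ for $t\ge0$, (N3) holds with $c=\sqrt3/2$. The product $\sigma L=L/2$ can be arbitrarily large.

**Example 4.2** (No weak Minty constant). On $\mathcal K=\mathbb R^2$, let
$$\mathcal Nx=\psi(\|x\|)Jx,\qquad \psi(r)=\frac{r^2}{1+r^2}.$$
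The only solution is $0$. With $r=\|x\|$, we have $\langle\mathcal Nx,x\rangle=-\psi r^2/2$ and $\|\mathcal Nx\|=\psi r$. Letting $r\to0$ shows that (1.1) fails for every $\sigma$.

However, $r/2\le\psi r$ for $r\ge1$, and $r/2\le(\psi r)^{1/3}$ for $r\le1$. So (3.1) holds with $\omega(s)=s+s^{1/3}$.

The Jacobian of $g(x)=\psi(\|x\|)x$ is symmetric, with eigenvalues in $[\psi,3\psi]$. Hence $\mathcal N$ is $3$-Lipschitz. Averaging over a segment gives $\Delta g=S\Delta x$ with $\|S-2\beta I\|\le\beta$ for some $\beta>0$. So $\Delta g$ makes an angle of at most $\pi/6$ with $\Delta x$, and $J\Delta g$ makes an angle of at most $5\pi/6$ with $\Delta x$. Thus (N3) holds for all $t\ge0$ with $c=\frac12$, and Algorithm 2 applies with its universal parameters.

**Example 4.3** (Constraints and unknown weights). Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_d$, and let $\mathcal N$ be Lipschitz. Assume a strong form of Rosen's diagonal condition [16]:

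$$\sum_ia_i\langle\mathcal N_ix-\mathcal N_iy,x_i-y_i\rangle\ge\beta\|x-y\|^2,$$

with $\beta>0$ and weights $1\le a_i\le\bar a$. The normal cone is a product, so the same inequality holds on $\operatorname{gra}A$. It gives
$$\beta\|\Delta y\|\le\bar a\|\Delta v\|,\qquad\bar a\|\Delta y+t\Delta v\|\ge\|\Delta y\|\quad(t\ge0).$$
So $A$ is $(\bar a/\beta)$-cohypomonotone, and (N3) holds with $c=1/\bar a$. Algorithm 2 needs neither $\beta$ nor the weights.

The remaining examples concern sharpness and have $\mathcal K=\mathcal X$. A *linear-span method* starts at $0$, and all its queries and outputs lie in the span of the operator values returned so far. Both algorithms are of this kind when $u_0=u_1=0$.

**Example 4.4** (The interval in (N3) cannot be shortened). Let $\mathcal X=\ell^2(\mathbb Z)$, let $Ue_i=e_{i+1}$ be the bilateral shift, and let $0<\sigma<\infty$. Take $\mathcal Q=I$ and $\mathcal Nx=(Ux-e_0)/\sigma$.

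This operator is Lipschitz, $\sigma$-cohypomonotone and demiclosed. By (2.3), the inequality in (N3) holds on every interval $[0,s]$ with $s<\sigma$, with constant $1-s/\sigma$. Yet every point produced by a linear-span method is supported on $\{i\ge0\}$. It is therefore at distance at least $1$ from the unique solution $e_{-1}$.

Similarly, let $\rho>1$ and $s=(\rho+1)/(\rho-1)$. Take $\mathcal N=0$ and $\mathcal Qx=sUx-e_0$. The unique fixed point is $\sum_{i\ge1}s^{-i}e_{-i}$. The mapping is $\rho$-demicontractive, because $\|\Delta(Bx)\|\ge(s-1)\|\Delta x\|$ and $s^2=1+\rho(s-1)^2$. Again no linear-span method converges to the solution. Here $L_{\mathcal Q}=s$, so equality cannot be allowed in (3.16).

**Example 4.5** (Inequality (3.1) cannot be omitted). On $\mathbb R^2$, take $\mathcal Q=I$ and $\mathcal N(x_1,x_2)=(x_1+x_2-1,0)$. The linear part $T$ is idempotent, so $(I+tT)^{-1}=I-\frac t{1+t}T$. Hence the inequality in (N3) holds for all $t\ge0$, with $c=1/(1+\sqrt2)$. A linear-span method stays in $\mathbb R\times\{0\}$, whereas $P_\Omega(0)=(\frac12,\frac12)$.

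**Proposition 4.6** (The cost exponent). *Let $0<c\le\frac12$ and $L\ge8/c$. Consider the problems with $\mathcal K=\mathcal X$ and $\mathcal Q=I$ that satisfy* (N1)–(N4) *with these constants, with $\omega(s)=s/c$ and $\|u^*\|\le1/c$.*

(i) *On one such problem, every linear-span method needs more than $L^{1/c}/6$ evaluations to find $x$ with $\|\mathcal Nx\|<\frac12$.*

(ii) *On every such problem, Algorithm 1 with suitable parameters finds such a point within $L^{O(1/c)}$ evaluations, where the implied constant is absolute.*

*Proof.* (i) Put $\varphi=\arcsin c\le\pi c/3$, $d=\lfloor L^{1/c}/6\rfloor$ and
$$\Gamma=\{1-se^{\pm i\varphi}:0\le s\le L\}.$$
For $z\in\Gamma$ and $t\ge0$ we have $c\le|z|\le L$ and $|1+tz|\ge c$.

For a probability measure $\mu$ on $\Gamma$, regard $\mathcal X=L^2(\mu;\mathbb C)$ as a real Hilbert space, and let $(\mathcal Nx)(z)=zx(z)-1$. The unique solution is $u^*=1/z$, and $\|x-u^*\|\le\|\mathcal Nx\|/c$. So the problem belongs to the class. After $d$ evaluations, a linear-span method can only produce points $x$ with $\mathcal Nx=-p$, where $p$ is a polynomial of degree at most $d$ and $p(0)=1$.

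Let $p$ be any complex polynomial with these two properties. Put $S=\max_\Gamma|p|$ and $P(\zeta)=p(1-\zeta)$. Consider the sector
$$\Sigma=\{|\zeta|\le L,\ |\arg\zeta|\le\varphi\}.$$
On its two straight sides, $|P|\le S$. An affine map sending one side onto $[-1,1]$ sends $\Sigma$ into $\{|w|\le3\}$. Lemma 2.5 therefore gives $|P|\le7^dS$ on $\Sigma$.

The function $H(\zeta)=\operatorname{Re}\big((\zeta/L)^{1/c}\big)$ is harmonic inside $\Sigma$, continuous and nonnegative on $\Sigma$, and at least $\frac12$ on the circular arc. Hence the subharmonic function $\ln|P|-2d(\ln7)H$ is at most $\ln S$ on the boundary of $\Sigma$. The maximum principle at $\zeta=1$ gives

$$\ln S\ge-2d(\ln7)L^{-1/c}\ge-\tfrac13\ln7>-\ln2 .$$

Thus $p\mapsto p(0)$ has norm at most $2$ on the polynomials of degree at most $d$ in $C(\Gamma)$. By the Hahn–Banach and Riesz theorems, it is represented by a nonzero complex measure $\nu$ with $|\nu|(\Gamma)\le2$. Take $\mu=|\nu|/|\nu|(\Gamma)$. Then $p(0)=1$ implies
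$$1\le2\int|p|\,d\mu\le2\|p\|_{L^2(\mu)},$$
which proves (i).

(ii) Take $u_0=u_1=0$, $\theta_k=0$, $h_1=1$ and $\varsigma_k=1/(k+1)$. Here $u_{k+1}=p_k$, $v_k=\mathcal Ny_k$ and $\gamma\ge\delta\sigma\ge1/20$. By Lemma 3.3(iii) and convexity,
$$D_{k+1}\le(1-\varsigma_k)D_k+\varsigma_k\|u^*\|^2,$$
with the extra term $-\gamma^2\|v_k\|^2/3$ on the right at accepted steps. In particular $D_k\le1/c^2$. Summing shows that the accepted steps with $k\le i<2k$ satisfy $\sum\|v_i\|^2\le2400/c^2$.

There are $O(\ln(L/c))$ rejections. So $\|v_i\|<\frac12$ occurs within $O(c^{-2}+\ln L)$ iterations. By Lemma 3.3(ii), each iteration costs at most $(8L/c)^{20/c}\le L^{40/c}$ evaluations. $\square$

## 5. Conclusion

Under Lipschitz continuity and demiclosedness, monotonicity in the common solution problem can be replaced by a Minty inequality with a concave modulus, together with a Lipschitz bound on the resolvents up to the slope of that modulus. The same conditions on $I-\mathcal Q$ can replace the restriction $\rho<1$. Explicit iterations still converge in norm to the minimum-norm solution, with no bound on $\sigma L$. For linear-span methods, neither of the two conditions can be omitted, and a worst-case cost exponential in $1/c$ cannot be avoided. We have not determined whether global Lipschitz continuity can be weakened to a local condition.
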